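# Machine Learning for Variance Reduction without Convergence of the Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

MLRATE (Guo et al., 2021) adjusts a randomized experiment for cross-fitted machine learning predictions. Its guarantees require the fitted prediction function to converge. We replace this requirement by a product condition, which weighs the instability of the learner against the information that outcomes carry about treatment. When that information tends to zero, at any rate, the unmodified confidence interval is asymptotically exact with no convergence or stability assumption. The condition is sharp. Suppose there are $K=o(\sqrt N)$ folds, the covariates are atomless, and the training data explain a share $\bar\rho^2$ of the variance of treatment. Then the interval is valid for all learners within distance $r$ of a given predictive function if and only if $K\bar\rho^2r^2\to0$. For effects of fixed size, we bound the loss of coverage explicitly. We also find the exact worst-case variance over permutation-invariant learners for which only three scalar summaries converge.

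## 1 Introduction

Online experiments often look for effects that are small compared with the variation between users. Regression adjustment makes such effects easier to detect [5, 13]. Guo et al. [9] proposed MLRATE, which predicts the outcome by cross-fitting and uses the prediction as the single covariate in an interacted regression. Their main theorem says that if the fitted functions converge in $L^4$ to a fixed $g_0$, then MLRATE behaves like adjustment for $g_0$. The usual confidence interval (CI) is then valid.

Many useful predictors need not converge. Examples are a fully grown tree, a nearest-neighbor rule with few neighbors, and a search that chooses between nearly tied models. One would like to know when the CI survives this. The difficulty is that each fold helps to train the models used on the other folds, so the errors of the folds can be dependent.

This paper makes three contributions. First, we extend the main theorem of [9], for the same estimator and standard error, to learners that do not converge (Theorem 1). The extension rests on the fact that the learner in MLRATE never sees the treatment indicator. It needs only second moments of the outcome, and it allows the distribution and the number of folds to change with the sample size. Second, we show that the resulting product condition is necessary as well as sufficient (Theorem 2). Third, we quantify what happens when it fails (Proposition 3 and Theorem 3). For example, take a balanced experiment with Gaussian noise, two folds, and an effect of one tenth of the noise standard deviation. The nominal 95% CI then has asymptotic coverage of at least 94.4% for every learner whose predictions have vanishing leverage.

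## 2 Outcome prediction without convergence

### 2.1 Setup & motivation

For each $N$, the vectors $(X_i,T_i,Y_i,L_i)$, $i\le N$, are iid from a distribution $P$ that may depend on $N$. Here $X$ is a covariate in a standard Borel space and $Y$ is the outcome. The binary treatment $T$ is independent of $X$, with $P(T=1)=p=1-q$. The variable $L$ is the *label* shown to the learner. MLRATE uses $L=Y$, and Section 4 uses another choice. With $\bar\mu_t=E[Y\mid T=t]$, the average treatment effect is $\alpha_1=\bar\mu_1-\bar\mu_0$.

Define
$$
W=\frac{T-p}{\sqrt{pq}},\qquad \eta=E[W\mid X,L],\qquad \rho^2(x)=E[\eta^2\mid X=x]\in[0,1].
$$
We call $\rho^2(x)$ the *leakage*. It is the share of the variance of treatment that the label explains at $x$. Write $\bar\rho^2=E\rho^2(X)$ and $\rho_*^2=\operatorname{ess\,sup}\rho^2(X)$. Both are zero in an A/A test. Both equal one if the label includes $T$.

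To see why leakage matters, let $G_i$ be the prediction for unit $i$. Adjustment subtracts a multiple of
$$
\sum_iW_iG_i=\sum_i(W_i-\eta_i)G_i+\sum_i\eta_iG_i .
$$
Given everything the learner sees, the first sum on the right has independent centered terms, whatever the learner does. The second sum carries the covariance between folds, and it is small when $\eta$ is small. The analysis must also handle the regression coefficients, which are fitted on all folds together and need not converge.

### 2.2 Related work

One line of work proves normality of cross-fitted estimators when the fitted functions approach a deterministic limit. It includes [3, 9, 17] and, for randomized trials under mean-square convergence, Bannick et al. [1]. Thus relaxing $L^4$ to $L^2$ convergence is not the novelty here. Linear calibration as protection against poor predictions is developed in [4, 9], building on [13].

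A second line addresses learners without a limit. Jiang et al. [11] show that cross-fold covariances persist in high-dimensional models. Fava [6] proves a central limit theorem for cross-fitting under mean-square stability and a locality condition, and estimates the cross-fold correlation by refitting. Li and Zhao [12], using an idea that also appears in [14], predict each unit from earlier units only and so obtain a martingale. This changes the estimator and reduces the training data available to early units.

A third line concerns randomization tests. Under the sharp null, residuals from any fit that ignores treatment give a valid test [7, 15]. Rosenbaum [16] obtains intervals by subtracting a hypothesized constant effect before fitting. Our conditioning on the learner's inputs comes from this tradition. Finally, recent papers on cross-validation [18, 19, 20] bound cross-fold covariances of permutation-invariant learners through the Hoeffding decomposition, and [19] gives extremal examples. Theorem 3 uses that argument, and we claim no novelty for it or for its combinatorial constant.

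Compared with this work, we obtain exact asymptotic coverage for the unmodified MLRATE interval with no convergence, stability or locality condition. In exchange we require weak leakage, so our result and that of [6] do not contain each other. Weak leakage allows heterogeneous effects that vanish arbitrarily slowly, far outside the sharp null and its $N^{-1/2}$ neighborhood. Theorem 2 shows that this requirement cannot be removed.

### 2.3 Estimation and inference with MLRATE

Let $N=Kn$, where $K\ge2$ may depend on $N$. The folds $I_1,\dots,I_K$ have size $n$ and are chosen independently of the data, so we treat them as fixed. A learner is any measurable algorithm. It may depend on $N$ and on random seeds $\xi$ that are independent of the data.

**Algorithm 1** (MLRATE [9], with label $L$).

1. For each $k$, fit $\hat g_k$ to $(X_i,L_i)_{i\notin I_k}$. Put $G_i=\hat g_k(X_i)$ for $i\in I_k$.
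2. Let $\hat\alpha_1$ be the OLS coefficient of $T_i$ when $Y_i$ is regressed on $1$, $T_i$, $G_i$ and $T_i(G_i-\bar G)$.
3. Report $\hat\alpha_1\pm z\hat\sigma/\sqrt N$, where $z=\Phi^{-1}(1-a/2)$ and $\hat\sigma^2$ is given in (1).

Let $\hat p=1-\hat q$ be the treated fraction and $\hat b_t$ the OLS slope of $Y$ on $G$ in arm $t$. Put $\hat b=\hat q\hat b_1+\hat p\hat b_0$ and $s_G^2=N^{-1}\sum_i(G_i-\bar G)^2$. With subscripts denoting arm averages,
$$
\hat\alpha_1=\bar Y_1-\bar Y_0-\hat b(\bar G_1-\bar G_0),\qquad
\hat\sigma^2=\hat\sigma_D^2-\frac{\hat b^2s_G^2}{\hat p\hat q}. \tag{1}
$$
Here $\hat\sigma_D^2=\widehat{\rm Var}(Y\mid T=1)/\hat p+\widehat{\rm Var}(Y\mid T=0)/\hat q$ is the variance estimate for the difference in means. So the CI is never wider than the unadjusted CI. Under Assumption 1 below, it is well defined with probability tending to one.

The standardized and calibrated predictions are
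$$
U_i=\frac{G_i-\bar G}{s_G},\qquad H_i=\hat c\,U_i,\qquad \hat c=\frac{\hat b s_G}{\sqrt{\hat p\hat q}}.
$$
Their maximal leverage is $\lambda_N=\max_iU_i^2/N$. If $s_G=0$, set $U=0$ and $\lambda_N=1$.

### 2.4 The asymptotic behavior of MLRATE

For vectors in $\mathbb R^N$, write $\langle u,v\rangle_N=N^{-1}\sum_iu_iv_i$, $\|v\|_N^2=\langle v,v\rangle_N$ and $\mathbb S[v]=N^{-1/2}\sum_iv_i$. We identify a function of one observation with its vector of sample values, and multiply vectors coordinatewise. Put
$$
\Delta_N=\sqrt N(\hat\alpha_1-\alpha_1),\qquad
\psi=\frac{W(Y-\bar\mu_T)}{\sqrt{pq}},\qquad
m(X)=E[W\psi\mid X],\qquad \zeta=E[\psi\mid X,L].
$$
The difference in means has asymptotic variance $\sigma_D^2=E\psi^2$. The best adjustment has variance $\sigma_E^2=E(\psi-Wm)^2=\sigma_D^2-\Gamma$, where $\Gamma=Em^2$. Let $\mathcal B$ be the $\sigma$-field generated by $\xi$ and $(X_i,L_i)_{i\le N}$. Proofs are deferred to the Appendix.

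**Assumption 1.** i) $p\in(0,1)$ is fixed. ii) $Y^2$ is uniformly integrable over $N$. iii) $K\lambda_N\to_p0$. iv) $\liminf\sigma_E>0$.

For fixed $P$, condition ii) says $EY^2<\infty$. Condition iii) is the only restriction on the learner. For fixed $K$, it says that no single prediction dominates the others. Condition iv) is used only to divide by $\hat\sigma$.

Define the $\mathcal B$-measurable quantities
$$
c=\langle m,U\rangle_N,\qquad h=cU,\qquad s_N^2=\sigma_E^2+\|h-m\|_N^2,
$$
and let $M_N=\mathbb S[(\psi-\zeta)-(W-\eta)h]$. None of these needs to converge.

**Proposition 1.** *Under Assumption 1 i)–iii), $\hat c-c\to_p0$ and $\hat\sigma^2=\sigma_D^2-c^2+o_p(1)=s_N^2+o_p(1)$. Moreover,*
$$
\Delta_N=\mathbb S[\psi-WH]+o_p(1)=M_N+\mathbb S[\zeta-\eta H]+o_p(1). \tag{2}
$$

**Proposition 2.** *Under Assumption 1 i)–iii), $V_N={\rm Var}(M_N\mid\mathcal B)$ satisfies $V_N=s_N^2-\|\zeta-\eta h\|_N^2+o_p(1)$. For every finite $y_0$,*
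$$
\sup_{|y|\le y_0}\Big|E[e^{\mathrm iyM_N}\mid\mathcal B]-e^{-y^2V_N/2}\Big|\to_p0 .
$$

These two results lead to the main theorem.

**Theorem 1.** *Let Assumption 1 i)–iii) hold. Let $h_0$ be nonrandom functions, possibly depending on $N$, with $h_0(X)^2$ uniformly integrable. Suppose that*
$$
\frac KN\sum_{i=1}^N\rho^2(X_i)\,\{H_i-h_0(X_i)\}^2\to_p0. \tag{3}
$$

*(a) Suppose that iv) holds, and that either $E(\zeta-\eta h_0)^2\to0$ or $\hat\sigma^2-\sigma_N^2\to_p0$ for some constants $\sigma_N$. Then $\Delta_N/\hat\sigma\rightsquigarrow\mathcal N(0,1)$.*

*(b) If $\|H-h_0\|_N\to_p0$, then $\Delta_N=\mathbb S[\psi-Wh_0]+o_p(1)$ and $\hat\sigma^2=\sigma_D^2-Eh_0^2+o_p(1)$.*

Condition (3) can hold because either factor in the sum is small. When the second factor is small, we recover Theorem 1 of [9] under second moments. Let $\hat\alpha_1(g_0)$ be the estimator computed with $G_i=g_0(X_i)$.

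**Corollary 1.** *Fix $P$ and $K$, with $p\in(0,1)$ and $EY^2<\infty$. Suppose $\int(\hat g_k-g_0)^2dP\to_p0$ for each $k$, where $0<{\rm Var}\,g_0(X)<\infty$. Then $\sqrt N\{\hat\alpha_1-\hat\alpha_1(g_0)\}\to_p0$.*

When the first factor is small, neither the predictions nor their accuracy need settle down. The role of the oracle $\hat\alpha_1(g_0)$ is then played by an A/A test.

**Corollary 2.** *Let $L=Y$ and let Assumption 1 hold. Suppose that either*

*(i) $K\rho_*^2\to0$, or*

*(ii) $K$ is bounded, $\bar\rho\to0$, and $N^{-1}\sum_i|U_i|^{2+\delta}=O_p(1)$ for some $\delta>0$.*

*Then $\Delta_N/\hat\sigma\rightsquigarrow\mathcal N(0,1)$. Moreover, on an extension of the probability space, there are iid Bernoulli$(p)$ variables $T_i^*$, independent of $\mathcal B$, such that*
$$
\sqrt N(\hat\alpha_1-\alpha_1-\hat\alpha_1^*)\to_p0.
$$
*Here $\hat\alpha_1^*$ is MLRATE computed from the same outcomes and predictions, with $T^*$ in place of $T$.*

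The product form of (3) is necessary. The next result holds along each sequence of distributions that meets its conditions, and not only along a least favorable one.

**Theorem 2.** *Let $L=Y$ and let Assumption 1 i), ii), iv) hold. Suppose that $X$ is atomless and $K=o(\sqrt N)$. Let $g_0$ be uniformly bounded functions with $Eg_0=0$, $Eg_0^2=1$ and $\liminf|E[mg_0]|>0$. For $r=r_N\in[0,1/2]$, let $\mathfrak M(r)$ be the class of learners whose output always satisfies $\sup_x|\hat g(x)-g_0(x)|\le r$.*

*The coverage of the CI tends to $1-a$ for every sequence of learners in $\mathfrak M(r)$ if and only if*
$$
K\bar\rho^2r^2\to0 .
$$
*If this fails, some sequence of deterministic, permutation-invariant learners in $\mathfrak M(r)$ has coverage with lower limit below $1-a$. If $K\bar\rho^2r^2\to\infty$, some such sequence has coverage tending to zero.*

In particular, fix $K$ and a distribution with atomless $X$, $\Gamma>0$ and $\sigma_E>0$. The CI is then asymptotically exact for all learners satisfying iii) if and only if $Y$ and $T$ are independent given $X$. For other distributions, the possible loss of coverage is still controlled by the leakage.

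**Proposition 3.** *Let Assumption 1 hold, let $a\le0.05$, and put $\kappa^2=E(\zeta-\eta m)^2/\sigma_E^2$. Then*
$$
\Pr(\alpha_1\notin{\rm CI})\le a+\tfrac14\big(\kappa^2+3K\rho_*^2\big)+o(1).
$$

Finally, we ask whether MLRATE can be less precise than the difference in means. Say that a learner has *stable summaries* if the $G_i^2$ are uniformly integrable and $\bar G$, $s_G^2$ and $\hat b$ converge in probability to constants, the second being positive. This does not require $\hat g_k$ to converge. By Proposition 1, such a learner has $\hat\sigma^2\to_p\sigma_D^2-w\Gamma$ for some $w\in[0,1]$. We call $w$ its *reported share* of the attainable gain. With $0^0=1$, define
$$
\Theta_K=(K-1)\Big(\frac{K-2}{K-1}\Big)^{K-2}.
$$
Thus $\Theta_2=\Theta_3=1$, $\Theta_4=4/3$, and $\Theta_K\sim K/e$.

**Theorem 3.** *Fix $P$ and $K$, with $p\in(0,1)$, $EY^2<\infty$ and $\Gamma>0$. Consider a learner that has stable summaries and reported share $w$, and is permutation invariant for each seed. Every subsequential limit law of $\Delta_N$ has second moment at most*
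$$
\sigma_D^2-w\Gamma+\Theta_K\rho_*^2\,w(1-w)\Gamma. \tag{4}
$$
*Suppose also that $X$ is atomless and $\rho_*>0$. Then for each $w\in(0,1)$, such learners produce centered normal limits with variance arbitrarily close to (4). Hence MLRATE is asymptotically no worse than the difference in means for all such learners if and only if $\Theta_K\rho_*^2\le1$.*

## 3 Examples

Let ${\rm TV}(x)$ be the total variation distance between the laws of $L$ given $X=x$ in the two arms. Then
$$
\rho^2(x)\le{\rm TV}(x). \tag{5}
$$
To see this, let $f_1,f_0$ be densities of the two laws. Then $\eta=\sqrt{pq}(f_1-f_0)/(pf_1+qf_0)$, so the positive and negative parts of $\eta$ each have conditional mean $\sqrt{pq}\,{\rm TV}(x)$. These parts are bounded by $\sqrt{q/p}$ and $\sqrt{p/q}$ respectively, which gives (5).

**Treatments that affect few users.** Let $L=Y=Y(T)$, with $T$ independent of $(X,Y(0),Y(1))$. By (5), $\bar\rho^2\le P(Y(1)\ne Y(0))$. The leakage condition in Corollary 2(ii) therefore holds whenever the affected fraction tends to zero, whatever form the effect takes for those users.

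**Counts and conversions.** If the outcomes are integers and $Y(1)\ge Y(0)$, the same bound gives $\bar\rho^2\le\alpha_1$. It suffices that $\alpha_1\to0$, even as slowly as $1/\log N$.

**A Gaussian shift.** Let $p=1/2$ and $L=Y=\mu_0(X)+\tau T+\varepsilon$. Here $\tau\ge0$, $\mu_0$ is any square-integrable function, and $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ is independent of $(X,T)$. Put $s=\tau^2/(4\sigma_\varepsilon^2)$ and
$$
R=\frac{Y-\mu_0(X)-\tau/2}{\sigma_\varepsilon}=\frac{\varepsilon}{\sigma_\varepsilon}+\sqrt s\,W.
$$
Then $\eta=\tanh(\sqrt sR)$. Since $\tanh$ is odd and 1-Lipschitz, for $Z$ standard normal we have
$$
\rho_*^2=E[W\eta]=E\tanh(s+\sqrt sZ)\le s.
$$
Also $\psi-Wm=2W\varepsilon$, so $(\zeta-\eta m)/\sigma_E=R\tanh(\sqrt sR)-\sqrt s$. This variable has mean zero, and hence
$$
\kappa^2\le sER^4-s=s(2+6s+s^2).
$$
For $K=2$ and $\tau=0.1\sigma_\varepsilon$, Proposition 3 bounds the asymptotic loss of coverage by $0.0051$. This gives the figure in the Introduction.

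## 4 Implementation

The results suggest three practices when convergence of the learner is in doubt.

- Keep $T$ out of training and tuning. Fitting the arms separately puts $T$ in the label and makes $\rho\equiv1$.
- Use few folds. With $K\le3$, the bound (4) never exceeds $\sigma_D^2$.
- Inspect $K\lambda_N$, which can be computed from the predictions.

Small leakage is an assumption about the experiment, and we do not provide a way to certify it from data. A small average effect alone does not imply it, since treatment may change other features of the outcome distribution.

For large effects, leakage can be reduced by changing the label, in the spirit of [16]. Steps 2 and 3 of Algorithm 1 still use $Y$.

**Corollary 3.** *Let $Y=\mu_0(X)+T\tau(X)+\varepsilon$, where $\mu_0(X)^2$ and $\tau(X)^2$ are uniformly integrable. Let $\varepsilon$ be independent of $(X,T)$, with a fixed Lebesgue density, mean zero and finite variance. Train on*
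$$
L=Y-(T-q)\tilde\tau(X),
$$
*where $\tilde\tau$ is nonrandom and $E(\tilde\tau-\tau)^2\to0$. Suppose that Assumption 1 holds, $K$ is bounded, and $N^{-1}\sum_i|U_i|^{2+\delta}=O_p(1)$ for some $\delta>0$. If $\tau$ is constant in $x$, or if $\hat\sigma^2-\sigma_N^2\to_p0$ for constants $\sigma_N$, then $\Delta_N/\hat\sigma\rightsquigarrow\mathcal N(0,1)$.*

An estimate $\tilde\tau$ from a separate pilot sample is covered by conditioning on that sample. Only the effect must be learned consistently, and no rate is required. The model for the baseline $\mu_0$ need not converge.

## 5 Conclusion

The validity of MLRATE is governed by the product of the number of folds, the leakage, and the squared instability of the learner. Convergence of the learner is one way to make this product small. A treatment that barely changes the conditional law of the outcome is another, and in that case the existing CI needs no correction. The learners in our lower bounds are built from knowledge of $P$. They mark the limits of a general guarantee, and common algorithms may behave better.

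# Appendix

Throughout, $C$ denotes a constant that does not depend on $N$. We use the weak law and the central limit theorem for iid triangular arrays under uniform integrability. Given $\mathcal B$, the observations are independent and $G$ is fixed. Also $W$ and $\eta$ are bounded, and $E[\eta\mid X]=0$. Lemmas 1 and 2 are stated and proved in Appendix H.

## A Proof of Proposition 1

We work on the event $s_G>0$, whose probability tends to one. On it, $\sum_iU_i=0$ and $\|U\|_N=1$. Since $\lambda_N\ge1/N$, we have $K/N\to0$.

**Step 1.** Let $R$ be a function of one observation with $E[R\mid X]=0$ and $ER^2=O(1)$. Put $\sigma_R^2(X)=E[R^2\mid X]$. On each fold, $U$ and $U^2$ lie in the span of $1,G,G^2$. Lemma 1 gives
$$
\langle R,U\rangle_N^2\le O_p(K)\lambda_N\|\sigma_R\|_N^2=o_p(1). \tag{6}
$$
If $R$ is uniformly bounded, it also gives
$$
\langle R,U^2\rangle_N^2\le O_p(K)N^{-2}\textstyle\sum_iU_i^4\le O_p(K)\lambda_N=o_p(1). \tag{7}
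$$

**Step 2.** By (6) and (7) with $R=W$, the mean of $U$ in each arm tends to 0 and its second moment tends to 1. With $N_t$ the size of arm $t$, it follows that
$$
\hat b_ts_G=N_t^{-1}\sum_{i:T_i=t}U_i(Y_i-\bar\mu_t)+o_p(1),
$$
where the leading term is $O_p(1)$ by Cauchy–Schwarz. Since $W^2=Tq/p+(1-T)p/q$, we get $\hat c=\langle W\psi,U\rangle_N+o_p(1)$. Now (6) with $R=W\psi-m$ gives $\hat c=c+o_p(1)$. Note that $|c|\le\|m\|_N=O_p(1)$.

By (1), $\hat\sigma^2=\hat\sigma_D^2-\hat c^2=\sigma_D^2-c^2+o_p(1)$. This equals $s_N^2+o_p(1)$, because $\|h-m\|_N^2=\|m\|_N^2-c^2$ and $\|m\|_N^2=\Gamma+o_p(1)$.

**Step 3.** We have $\sqrt N(\bar Y_1-\bar Y_0-\alpha_1)=\mathbb S[\psi]+o_p(1)$, and exactly
$$
\sqrt N\,\hat b(\bar G_1-\bar G_0)=\sqrt{pq/(\hat p\hat q)}\;\mathbb S[WH].
$$
By Lemma 1, $\mathbb S[WH]=O_p(\sqrt K)$. The factor before it is $1+O_p(N^{-1/2})$. Since $K/N\to0$, the first equality in (2) follows.

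The two leading expressions in (2) differ by $(\hat c-c)\mathbb S[(W-\eta)U]$. Given $\mathcal B$, the last sum is centered with variance at most $C$. So the difference is $o_p(1)$. ∎

## B Proof of Proposition 2

By conditional independence,
$$
V_N+\|\zeta-\eta h\|_N^2=\frac1N\sum_iE[\psi_i^2\mid\mathcal B]-2c\big\langle E[W\psi\mid X,L],U\big\rangle_N+c^2\big\langle E[W^2\mid X,L],U^2\big\rangle_N .
$$
The first term on the right is $\sigma_D^2+o_p(1)$. Apply (6) with $R=E[W\psi\mid X,L]-m$ and (7) with $R=E[W^2\mid X,L]-1$. The right side becomes $\sigma_D^2-c^2+o_p(1)=s_N^2+o_p(1)$. In particular, $V_N=O_p(1)$.

Let $D_i=(\psi_i-\zeta_i)-(W_i-\eta_i)h_i$ and fix $\epsilon>0$. We have $|(W_i-\eta_i)h_i|\le C|c|\sqrt{N\lambda_N}$. This is at most $\epsilon\sqrt N/2$ on an event in $\mathcal B$ whose probability tends to one. On that event,
$$
\ell_N:=\frac1N\sum_iE\big[D_i^21\{|D_i|>\epsilon\sqrt N\}\mid\mathcal B\big]
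\le\frac4N\sum_iE\big[(\psi_i-\zeta_i)^21\{|\psi_i-\zeta_i|>\epsilon\sqrt N/2\}\mid\mathcal B\big].
$$
The last expression has mean tending to zero by uniform integrability, so $\ell_N\to_p0$. The Taylor bound in Lindeberg's theorem gives
$$
\big|E[e^{\mathrm iyM_N}\mid\mathcal B]-e^{-y^2V_N/2}\big|\le\epsilon|y|^3V_N+y^2\ell_N+y^4V_N(\epsilon^2+\ell_N).
$$
Let $N\to\infty$ and then $\epsilon\to0$. ∎

## C Proof of Theorem 1

Apply Lemma 1 with $R=\eta$ and the spanning vectors $1,G,h_0$. By (3),
$$
\mathbb S[\eta(H-h_0)]\to_p0,\qquad\|\eta(H-h_0)\|_N\to_p0.
$$
Since $\eta$ is bounded and $\|H-h\|_N\to_p0$, also
$$
\|\eta(h-h_0)\|_N\to_p0. \tag{8}
$$
Put $A_N=\mathbb S[\zeta-\eta h_0]$ and $v_N=E(\zeta-\eta h_0)^2$. Then $A_N$ is $\mathcal B$-measurable, and its summands are iid and centered, with uniformly integrable squares. Propositions 1 and 2, (8) and the weak law give
$$
\Delta_N=M_N+A_N+o_p(1),\qquad V_N=s_N^2-v_N+o_p(1). \tag{9}
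$$

**Part (a).** Suppose first that $v_N\to0$. Then $A_N\to_p0$ and $V_N/s_N^2\to_p1$. The variable $s_N$ is $\mathcal B$-measurable and at least $\sigma_E$. So we may apply Proposition 2 at the argument $y/s_N$, which gives $M_N/s_N\rightsquigarrow\mathcal N(0,1)$. The claim follows because $\hat\sigma/s_N\to_p1$.

Suppose instead that $\hat\sigma^2-\sigma_N^2\to_p0$. Both $\sigma_N^2$ and $v_N$ are bounded, so it suffices to treat subsequences along which they converge, to $\sigma^2>0$ and $v$. Then $V_N\to_p\sigma^2-v$ and $A_N\rightsquigarrow\mathcal N(0,v)$. Hence
$$
Ee^{\mathrm iy(M_N+A_N)}=E\big[e^{\mathrm iyA_N}e^{-y^2V_N/2}\big]+o(1)\to e^{-y^2\sigma^2/2},
$$
and Slutsky's lemma applies.

**Part (b).** By (9),
$$
\Delta_N=\mathbb S[\psi-Wh_0]-\mathbb S[(W-\eta)(h-h_0)]+o_p(1).
$$
Given $\mathcal B$, the second sum is centered with variance at most $C\|h-h_0\|_N^2\to_p0$. Finally, $\hat\sigma^2=\hat\sigma_D^2-\|H\|_N^2=\sigma_D^2-Eh_0^2+o_p(1)$. ∎

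## D Proofs of Corollaries 1–3

**Corollary 1.** Markov's inequality, applied conditionally on each training sample and the seeds, gives $\|G-g_0\|_N\to_p0$. Let $u_0$ be $g_0$ standardized under $P$. Then $\|U-u_0\|_N\to_p0$, and with probability tending to one,
$$
\lambda_N\le2\|U-u_0\|_N^2+2\max_iu_0(X_i)^2/N=o_p(1).
$$
By Proposition 1, $\hat c\to_pE[mu_0]$. So (3) and Theorem 1(b) hold with $h_0=E[mu_0]u_0$. They also hold, with the same $h_0$, for the learner that always returns $g_0$. Subtract the two expansions. ∎

**Corollary 2.** Take $h_0=0$. In case (i), the left side of (3) is at most $K\rho_*^2\hat c^2\to_p0$. In case (ii), Hölder's inequality and $\rho\le1$ give
$$
\|\rho U\|_N^2\le\Big(\frac1N\sum_i|U_i|^{2+\delta}\Big)^{2/(2+\delta)}\big(\|\rho\|_N^2\big)^{\delta/(2+\delta)}\to_p0. \tag{10}
$$
So (3) holds in both cases.

With $\bar\mu=q\bar\mu_1+p\bar\mu_0$, we have $\psi=W(Y-\bar\mu)/\sqrt{pq}-\alpha_1$. Therefore $\zeta=\eta(Y-\bar\mu)/\sqrt{pq}-\alpha_1$. Since $E\zeta=0$,
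$$
E\zeta^2+\alpha_1^2=\frac{E[\eta^2(Y-\bar\mu)^2]}{pq}\to0\quad\text{whenever }\bar\rho\to0, \tag{11}
$$
by boundedness of $\eta$ and uniform integrability. Theorem 1(a) gives normality, and (9) gives $\Delta_N=M_N+o_p(1)$.

For the coupling, let $e_i=P(T_i=1\mid X_i,Y_i)=p+\sqrt{pq}\,\eta_i$. Independently across $i$, draw $B_i$ uniformly from $[0,e_i]$ if $T_i=1$ and from $(e_i,1]$ otherwise. The $B_i$ are iid uniform and independent of $\mathcal B$. Put $T_i^*=1\{B_i\le p\}$, so that
$$
\Pr(T_i\ne T_i^*\mid\mathcal B)=\sqrt{pq}\,|\eta_i|.
$$
Use stars for quantities defined from $(X,T^*,Y)$. The predictions are unchanged, and $\alpha_1^*=\eta^*=\zeta^*=0$. Proposition 1 gives $\sqrt N\hat\alpha_1^*=M_N^*+o_p(1)$, and
$$
M_N-M_N^*=\mathbb S[\psi-\zeta-\psi^*]-\mathbb S[(W-\eta-W^*)h]-(c-c^*)\mathbb S[W^*U]. \tag{12}
$$

We have $\Pr(T\ne T^*)\to0$, and $\bar\mu_t-EY\to0$ by (11). Uniform integrability then gives $\psi-\psi^*\to0$ and $W\psi-W^*\psi^*\to0$ in $L^2$. Hence the first term in (12), a normalized sum of iid centered variables, is $o_p(1)$.

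It also follows that $E(m-m^*)^2\to0$, so $c-c^*\to_p0$. As $\mathbb S[W^*U]=O_p(1)$, the third term is $o_p(1)$.

Given $\mathcal B$, the second term is centered with variance at most $CN^{-1}\sum_i|\eta_i|h_i^2\le C\|\eta h\|_N\|h\|_N$. This is $o_p(1)$ by (8). ∎

**Corollary 3.** Put $d=\tau-\tilde\tau$, so that $L=\mu_0+q\tau+\varepsilon+(T-q)d$. Given $X=x$, the laws of $L$ in the two arms are translates of the law of $\varepsilon$ that differ by $d(x)$. Translation is continuous in $L^1$, so (5) and bounded convergence give $\bar\rho\to0$. By (10), condition (3) holds with $h_0=0$. If $\hat\sigma^2-\sigma_N^2\to_p0$, Theorem 1(a) applies.

If $\tau$ is constant, then $Y-\bar\mu_T=L-E\mu_0-q\tau-(T-q)d$. Therefore
$$
\sqrt{pq}\,\zeta=\eta\,(L-E\mu_0-q\tau)-d\,E[W(T-q)\mid X,L].
$$
Both terms tend to zero in mean square, the first by uniform integrability. Theorem 1(a) applies again. ∎

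## E Proof of Theorem 2

Write $\gamma=E[mg_0]$. Every learner in $\mathfrak M(r)$ has bounded predictions and $s_G\ge1/2-o_p(1)$. Thus $\max_i|U_i|=O_p(1)$, and Assumption 1 iii) holds.

**Sufficiency.** By passing to subsequences, we may assume that either $r$ is bounded away from zero or $r\to0$.

In the first case, $K\bar\rho^2\to0$. Since $\|\rho\|_N^2=O_p(\bar\rho^2)$, condition (3) holds with $h_0=0$. Apply (11) and Theorem 1(a).

In the second case, $\max_i|U_i-g_0(X_i)|=O_p(r+N^{-1/2})$. The statistic $\hat c$ is a function of $\hat p$ and the arm averages of $Y,G,G^2,GY$. Each of these is within $O_p(r+N^{-1/2})$ of its population value with $g_0$ in place of $G$. At those values the function equals $\gamma$, and nearby it has bounded derivatives, because $g_0$ has variance one in each arm. So with $h_0=\gamma g_0$,
$$
\max_i|H_i-h_0(X_i)|=O_p(r+N^{-1/2}).
$$
The left side of (3) is then $O_p(K\bar\rho^2r^2+K/N)=o_p(1)$. Apply Theorem 1(b) and then 1(a).

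**Necessity.** Suppose that $(K-1)\bar\rho^2r^2\ge2\ell$ along a subsequence, for some constant $\ell>0$. Along it, $n\bar\rho^2\ge8\ell N/K^2\to\infty$.

Use case I of Lemma 2, with $A$ the whole covariate space and $\epsilon^2=\ell/\{(K-1)\bar\rho^2\}\le r^2/2$. The resulting learner differs from $g_0$ by at most $\sqrt2\,\epsilon\le r$, so it lies in $\mathfrak M(r)$. Along a further subsequence, $\epsilon$, $\gamma$ and $\sigma_D$ converge. By Lemma 2, the coverage tends to
$$
2\Phi\bigg(\frac{z\sigma}{\sqrt{\sigma^2+\beta^2\ell/e}}\bigg)-1. \tag{13}
$$
Here $\sigma\ge\liminf\sigma_E>0$ because $\gamma^2\le\Gamma$. Also $|\beta|\ge\frac89\liminf|\gamma|>0$ because $\epsilon^2\le1/8$. So (13) is below $1-a$.

For each $N$, fix the seed at a value whose conditional coverage is at most the average over seeds. This gives deterministic, permutation-invariant learners that undercover.

If $K\bar\rho^2r^2\to\infty$, the argument applies to every $\ell$ and every subsequence. Since $\sigma$ is bounded above and $|\beta|$ is bounded below, (13) tends to zero as $\ell\to\infty$. So the infimum of the coverage over these learners tends to zero. ∎

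## F Proof of Proposition 3

It suffices to treat subsequences along which $\kappa^2+3K\rho_*^2$ has a finite limit $B$, since otherwise the bound is trivial. Apply Lemma 1 with $R=\eta$ and the vectors $1,G,m$, so that $EQ\le3K$. Then
$$
|\mathbb S[\eta(H-h)]|\le\sqrt Q\,\rho_*\|H-h\|_N=o_p(1).
$$
Put $\Lambda_N=\mathbb S[\zeta-\eta h]/s_N$, which is $\mathcal B$-measurable. The lemma also gives
$$
s_N|\Lambda_N|\le|\mathbb S[\zeta-\eta m]|+\sqrt Q\,\rho_*\|h-m\|_N .
$$
Since $s_N^2=\sigma_E^2+\|h-m\|_N^2$, Cauchy–Schwarz yields
$$
\Lambda_N^2\le\mathbb S[\zeta-\eta m]^2/\sigma_E^2+Q\rho_*^2,\qquad\text{so}\qquad E\Lambda_N^2\le\kappa^2+3K\rho_*^2.
$$
By (2), $\Delta_N/\hat\sigma=M_N/s_N+\Lambda_N+o_p(1)$.

By tightness, pass to a subsequence with $(\sqrt{V_N}/s_N,\Lambda_N)\rightsquigarrow(\Omega,\Lambda)$. Then $E\Lambda^2\le B$. Proposition 2 shows that $\Omega\le1$ and that $\Delta_N/\hat\sigma\rightsquigarrow\Omega Z+\Lambda$, where $Z$ is standard normal and independent of $(\Omega,\Lambda)$.

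On $\{|\Lambda|<z\}$, Taylor's theorem and $\sup|\Phi''|<1/4$ give
$$
\Pr(|\Omega Z+\Lambda|\ge z\mid\Omega,\Lambda)\le\Phi(-z+\Lambda)+\Phi(-z-\Lambda)\le a+\Lambda^2/4 .
$$
On $\{|\Lambda|\ge z\}$ the bound $a+\Lambda^2/4$ also holds, because it is at least one. Indeed, $a+z^2/4$ exceeds one at $a=0.05$ and increases as $a$ decreases. Take expectations and apply the portmanteau theorem. ∎

## G Proof of Theorem 3

**Step 1: linearization.** Uniform integrability gives $\max_iG_i^2/N\to_p0$, so Assumption 1 iii) holds. Let $\mu$ and $\beta$ be the limits of $\bar G$ and $\hat b/\sqrt{\hat p\hat q}$, and put $\tilde h=\beta(G-\mu)$. Then $\|H-\tilde h\|_N\to_p0$. Since $K$ is fixed, (2) and Lemma 1 give
$$
\Delta_N=\mathbb S[\psi-W\tilde h]+o_p(1).
$$
We have $\langle m,h\rangle_N=\|h\|_N^2=c^2\to_pw\Gamma$. So $\langle m,\tilde h\rangle_N$ and $\|\tilde h\|_N^2$ both tend to $w\Gamma$ in probability, and in mean by uniform integrability. With $v=\tilde h-wm$, it follows that $E\|v\|_N^2\to w(1-w)\Gamma$.

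**Step 2: the second moment.** The centered variable $W_i$ is independent of $X_i$, the seeds and the other observations, taken together. These determine $\tilde h_i$. Therefore, for $j\ne i$,
$$
E[\psi_jW_i\tilde h_i]=0,\qquad E[W_iW_j\tilde h_i\tilde h_j]=E[W_iW_jv_iv_j].
$$
The last expectation is zero when $i$ and $j$ share a fold. In general it equals $E[\eta_i\eta_jv_iv_j]$, by conditioning on $\mathcal B$. Also $E[\psi_iW_i\tilde h_i]=E[m(X_i)\tilde h_i]$ and $E[W_i^2\tilde h_i^2]=E\tilde h_i^2$. With $F_k=\sum_{i\in I_k}\eta_iv_i$, we obtain
$$
E\,\mathbb S[\psi-W\tilde h]^2=\sigma_D^2-w\Gamma+\frac1N\sum_{k\ne l}E[F_kF_l]+o(1),\qquad
\frac1N\sum_kEF_k^2\le\rho_*^2E\|v\|_N^2. \tag{14}
$$

**Step 3: covariance between folds.** This step follows the argument for cross-validation in [18, 19, 20]. Condition on the seeds. The Hoeffding decomposition [10] writes $F_k=\sum_BF_{k,B}$, where $B$ ranges over subsets of $\{1,\dots,N\}$. The component $F_{k,B}$ depends only on the observations in $B$, and integrates to zero in each of them. Components with different index sets are orthogonal.

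For $i\in I_k$, the term $\eta_iv_i$ involves no other observation of $I_k$, and it integrates to zero in observation $i$. So $F_{k,B}=0$ unless $|B\cap I_k|=1$. Among such sets, $EF_{k,B}^2$ depends only on $|B|$, by permutation invariance. Of those with $|B|=j+1$, the fraction that also have $|B\cap I_l|=1$ is zero for $j=0$. For $j\ge1$ it is
$$
\pi_j=\frac{n\binom{N-2n}{j-1}}{\binom{N-n}{j}}\le\frac j{K-1}\Big(\frac{N-2n}{N-n-1}\Big)^{j-1}.
$$
Only these sets contribute to $E[F_kF_l]$. Therefore
$$
E[F_kF_l]\le\tfrac12\big(\max_j\pi_j\big)\big(EF_k^2+EF_l^2\big),
$$
and this remains true after averaging over the seeds.

The function $x\mapsto\max_{j\ge1}jx^{j-1}$ is continuous on $[0,1)$. At $x=(K-2)/(K-1)$, the maximum is attained at $j=K-1$ and equals $\Theta_K$. Hence
$$
\sum_{k\ne l}E[F_kF_l]\le\{\Theta_K+o(1)\}\sum_kEF_k^2.
$$
Now (14) and Fatou's lemma give (4).

**Step 4: sharpness.** Use case II of Lemma 2 with $g_0=m/\sqrt\Gamma$ and $\epsilon^2=(1-w)/w$. Note that $Em=0$. The resulting learner has stable summaries, with $\sigma^2=\sigma_D^2-w\Gamma$ and $\beta^2\epsilon^2=w(1-w)\Gamma$. Its limiting variance is
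$$
\sigma_D^2-w\Gamma+(K-1)\theta\varrho^2\,w(1-w)\Gamma .
$$
Taking $A$ to be a superlevel set of $\rho^2$ makes $\varrho^2$ arbitrarily close to $\rho_*^2$. It remains to bring $(K-1)\theta$ close to $\Theta_K$.

Let $\chi_j$ be the orthonormal Hermite polynomials. They satisfy $\chi_j'=\sqrt j\,\chi_{j-1}$, and $E[\chi_j(Z)\chi_j(Z')]={\rm Corr}(Z,Z')^j$ for jointly Gaussian standard normals. Take $f(x)=\chi_{K-1}(x/\sqrt{K-1})$. In the notation of Lemma 2, Gaussian integration by parts in $Z_1$ and $Z_2$ gives
$$
\theta=E[f'(Z_{-1})f'(Z_{-2})]=\Big(\frac{K-2}{K-1}\Big)^{K-2}=\frac{\Theta_K}{K-1}.
$$
This $f$ is unbounded. However, $Z_k$ is independent of $Z_{-k}$, so by Cauchy–Schwarz $\theta$ is continuous in $f\in L^2(\mathcal N(0,K-1))$. Approximating $f$ by bounded continuous functions of unit norm proves sharpness.

Finally, (4) is at most $\sigma_D^2$ for all $w$ exactly when $\Theta_K\rho_*^2\le1$. ∎

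## H Proof of auxiliary lemmas

Let $\mathcal F_k$ be generated by the seeds, all covariates, and the observations outside $I_k$. The vector $(G_i)_{i\in I_k}$ is $\mathcal F_k$-measurable. The first lemma is uniform over a subspace, which allows coefficients fitted on the whole sample.

**Lemma 1.** *Let $R$ be a square-integrable function of one observation, with $E[R\mid X]=0$ and $\sigma_R^2(X)=E[R^2\mid X]$. For each $k$, let $\mathcal V_k\subset\mathbb R^{I_k}$ be the span of $d$ vectors that are $\mathcal F_k$-measurable. There are $Q,Q'\ge0$, each with mean at most $dK$, such that almost surely*
$$
\mathbb S[Rv]^2\le Q\|\sigma_Rv\|_N^2,\qquad\|Rv\|_N^2\le Q'\|\sigma_Rv\|_N^2
$$
*for all $v\in\mathbb R^N$ whose restriction to each $I_k$ lies in $\mathcal V_k$.*

*Proof.* Apply Gram–Schmidt to the spanning vectors, using the form $\sum_{i\in I_k}\sigma_R^2(X_i)u_iv_i$ and discarding null vectors. This gives at most $d$ orthonormal vectors $e_{kj}$, which are $\mathcal F_k$-measurable. Put
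$$
Q=\sum_{k,j}\Big(\sum_{i\in I_k}R_ie_{kj,i}\Big)^2,\qquad Q'=\sum_{k,j}\sum_{i\in I_k}R_i^2e_{kj,i}^2 .
$$
Given $\mathcal F_k$, the $R_i$ with $i\in I_k$ are independent and centered, with variances $\sigma_R^2(X_i)$. So the term indexed by $(k,j)$ has conditional mean one in both sums.

On $I_k$, write $v$ as $\sum_ja_{kj}e_{kj}$ plus a null vector. Then $\sum_{k,j}a_{kj}^2=N\|\sigma_Rv\|_N^2$. The null vector contributes nothing to $Rv$, because $R_i=0$ almost surely where $\sigma_R(X_i)=0$. Both inequalities now follow from Cauchy–Schwarz. ∎

The second lemma constructs the learners for the lower bounds. Let $Z_1,\dots,Z_K$ be iid standard normal and put $Z_{-k}=\sum_{j\ne k}Z_j$. We consider two cases.

- **Case I.** $f(x)=e^{\mathrm ix}$, $\theta=1/e$, and the functions $g_0$ below are uniformly bounded.
- **Case II.** $P$, $K$ and $g_0$ are fixed. The function $f$ is real, bounded and continuous, with $Ef(Z_{-1})^2=1$, and $\theta=E[Z_1f(Z_{-1})Z_2f(Z_{-2})]$.

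**Lemma 2.** *Let Assumption 1 i) and ii) hold. Let $X$ be atomless, $Eg_0=0$ and $Eg_0^2=1$. Let $A$ be a set of fixed probability $p_A>0$, put $\varrho^2=E[\rho^2(X)\mid X\in A]$, and suppose $n\varrho^2\to\infty$. Suppose that the numbers $\epsilon\ge0$, $\gamma=E[mg_0]$ and $\sigma_D$ converge, and that $(K-1)\varrho^2\epsilon^2\to\ell<\infty$. Put*
$$
\epsilon_0=\lim\epsilon,\qquad\beta=\lim\frac{\gamma}{1+\epsilon^2},\qquad\sigma^2=\lim\Big(\sigma_D^2-\frac{\gamma^2}{1+\epsilon^2}\Big).
$$
*In either case there is a learner, permutation invariant for each seed, with $|\hat g_k-g_0|\le\epsilon\sqrt{2/p_A}\sup|f|$. It satisfies Assumption 1 iii), and*
$$
\bar G\to_p0,\quad s_G^2\to_p1+\epsilon_0^2,\quad\frac{\hat b}{\sqrt{\hat p\hat q}}\to_p\beta,\quad\hat\sigma^2\to_p\sigma^2,\quad\Delta_N\rightsquigarrow\mathcal N(0,\sigma^2+\beta^2\theta\ell).
$$

*Proof.* **Step 1: the learner.** Choose integers $J\to\infty$ with $J=o(n\varrho^2)$. Lyapunov's theorem [8] states that a finite atomless $\mathbb R^2$-valued measure has convex range. We may therefore partition $A$ into cells $C_1,\dots,C_J$, each with probability $\delta=p_A/J$ and with $E[\rho^2(X)\mid X\in C_l]=\varrho^2$. Define
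$$
Z_{lk}=\frac1{\sqrt{n\delta\varrho^2}}\sum_{i\in I_k,\,X_i\in C_l}\eta_i,\qquad
Z'_{lk}=\frac1{\sqrt{n\delta}}\sum_{i\in I_k,\,X_i\in C_l}W_i,\qquad
f_{lk}=f\Big(\sum_{j\ne k}Z_{lj}\Big).
$$
The seed is shared by all folds. It consists of iid variables $\omega_1,\dots,\omega_J$, uniform on the complex unit circle. Let $\hat g_k=g_0+\epsilon u_k$, where
$$
u_k(x)=\sqrt{2/p_A}\,{\rm Re}(\omega_lf_{lk})\ \text{ on }C_l,\qquad u_k=0\ \text{ outside }A.
$$
This is the same symmetric function of the training pairs $(X_i,L_i)$ for every $k$. Write $u$ for the vector of out-of-fold values, so that $G=g_0+\epsilon u$.

**Step 2: averages over cells.** Let $\mathcal C$ be generated by the cell memberships of all units. Put $\nu_{lk}=\#\{i\in I_k:X_i\in C_l\}/(n\delta)$. These ratios have a common law, and they tend to one in $L^2$ because $n\delta\to\infty$.

Given $\mathcal C$, the pairs $(Z_{lk},Z'_{lk})$ are independent. Each coordinate is centered, with variance $\nu_{lk}$ and fourth moment at most $C(1+\nu_{lk}^2)$. The summands of $Z_{lk}$ are bounded by a common $o(1)$. So its conditional law tends to $\mathcal N(0,1)$ along any sequence of indices and counts with $\nu_{lk}\to1$.

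Put $D_l=(\epsilon^2/K)\,|\sum_kZ'_{lk}f_{lk}|^2$. Given $\mathcal B$, the $Z'_{lk}$ are independent with means $\varrho Z_{lk}$. Hence
$$
E[D_l\mid\mathcal C]=\frac{\epsilon^2}K\sum_k\nu_{lk}E[|f_{lk}|^2\mid\mathcal C]
+\frac{\epsilon^2\varrho^2}K\sum_{k\ne j}E[Z_{lk}f_{lk}Z_{lj}\overline{f_{lj}}\mid\mathcal C].
$$
Each summand in the first sum tends to 1, and each in the second tends to $\theta$. In case II this follows from the conditional central limit theorem above. In case I, use also $f_{lk}\overline{f_{lj}}=e^{-\mathrm iZ_{lk}}e^{\mathrm iZ_{lj}}$ and $|E[Z_1e^{-\mathrm iZ_1}]|^2=1/e$.

Each summand involves a bounded number of folds and is at most $C(\nu_{lk}+\nu_{lj})$ in modulus. The convergence therefore holds in $L^1$, uniformly in the indices. So $E[D_l\mid\mathcal C]\to\epsilon_0^2+\theta\ell$ in $L^1$, uniformly in $l$.

Next, $\max_lED_l^2=O(1)$. This is immediate in case II. In case I,
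$$
\Big|\sum_kZ'_{lk}f_{lk}\Big|=\Big|\sum_kZ'_{lk}e^{-\mathrm iZ_{lk}}\Big|.
$$
Unconditionally, the last summands are iid over $k$. They have bounded fourth moments and mean of modulus at most $\varrho$. So $ED_l^2\le C\epsilon^4(1+K^2\varrho^4)=O(1)$.

The $D_l$ are independent given $\mathcal C$. Chebyshev's inequality gives the first limit below, and the same argument gives the second:
$$
\frac1J\sum_lD_l\to_p\epsilon_0^2+\theta\ell,\qquad\frac1{JK}\sum_{l,k}\nu_{lk}|f_{lk}|^2\to_p1. \tag{15}
$$

**Step 3: conditioning on the data.** Now only the $\omega_l$ are random. We can write
$$
\epsilon\,\mathbb S[Wu]=J^{-1/2}\sum_l\sqrt2\,{\rm Re}(\omega_ld_l),
$$
where the $d_l$ are functions of the data and $|d_l|^2=D_l$. The terms are independent and centered, with variances $D_l/J$. Their fourth moments sum to at most $4J^{-2}\sum_lD_l^2=o_p(1)$. By (15), the conditional law of $\epsilon\,\mathbb S[Wu]$ converges in probability to $\mathcal N(0,\epsilon_0^2+\theta\ell)$.

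Let $N_l$ be the number of units in cell $l$. Since $E\sum_l(N_l/N)^2\le\delta+1/N$, we have $\max_lN_l/N\to_p0$. For $v\in\{1,g_0,m\}$, the variable $\langle u,v\rangle_N$ has conditional mean zero and conditional variance at most $C\|v\|_N^2\max_lN_l/N$. So it is $o_p(1)$.

The conditional mean of $\|u\|_N^2$ is the second average in (15), and its conditional variance is at most $C\max_lN_l/N$. So $\|u\|_N^2\to_p1$.

**Step 4: conclusion.** Step 3 gives $\bar G\to_p0$, $s_G^2\to_p1+\epsilon_0^2$ and $\langle m,G-\bar G\rangle_N-\gamma\to_p0$. In both cases $K\max_iG_i^2/N\to_p0$, so Assumption 1 iii) holds. Proposition 1 now gives the stated limits of $\hat b/\sqrt{\hat p\hat q}$ and $\hat\sigma^2$, together with
$$
\Delta_N=\mathbb S[\psi-\beta Wg_0]-\beta\epsilon\,\mathbb S[Wu]+o_p(1).
$$
The first sum is a function of the data and is asymptotically normal, with variance $\lim(\sigma_D^2-2\beta\gamma+\beta^2)$. By Step 3, the second term is asymptotically normal and independent of the first. The total variance is
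$$
\lim(\sigma_D^2-2\beta\gamma+\beta^2)+\beta^2(\epsilon_0^2+\theta\ell)=\sigma^2+\beta^2\theta\ell .\qquad∎
$$
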